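# Stable convergence of Stochastic Gradient Descent for non-convex objectives: a proof by one recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

On a non-convex objective, stochastic gradient descent (SGD) may settle at any of several local minima. The main theorem of Bonnerjee, Han and Wu (2025) states that, given the minimum reached, the rescaled last iterate is asymptotically Gaussian. We give a short, self-contained proof of this limit theorem under weaker hypotheses. The proof is one scalar recursion for a distance between the conditional law and its Gaussian limit. It needs no auxiliary iterates, stopping times, preliminary rate of convergence or martingale central limit theorem. It also covers both momentum variants in that paper and removes the restriction on the momentum parameter. The printed theorem further presumes that the limit is always a local minimum and that the limiting covariance is invertible. We show that both can fail, and we prove the printed statement in every case where it is true.

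**Keywords:** Stochastic gradient descent; stable convergence; Lindeberg's method; momentum

## 1. Introduction

Many estimators are computed by minimizing an expected loss
$$F(x)=\mathbb E_{\xi\sim\Pi}[f(x,\xi)],\qquad x\in\mathbb R^d,$$
where $f$ and $F$ are continuously differentiable in $x$. Given independent samples $\xi_1,\xi_2,\dots$ from $\Pi$ and a starting point $x_0$, SGD computes
$$x_n=x_{n-1}-\eta_n\nabla f(x_{n-1},\xi_n).\tag{1.1}$$
Its momentum version (m-SGD), started from $(x_0,v_0)$, is
$$v_n=\beta v_{n-1}+\eta_n\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-v_n.\tag{1.2}$$

When $F$ has several local minima, the limit of $x_n$ is random. The natural central limit theorem (CLT) at a local minimum $a$ is then conditional:
$$\eta_n^{-1/2}(x_n-a)\mid\{x_n\to a\}\xrightarrow{w}N(0,\Sigma(a)).\tag{1.3}$$
This is the subject of Theorem 1 of Bonnerjee, Han and Wu (2025), cited below as BHW. Their Theorems 4 and 7 are the analogues with momentum.

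A proof of (1.3) faces two obstacles. The recursion is only approximately linear. Also, the event $\{x_n\to a\}$ depends on the whole future, so the samples are no longer independent once we condition on it. The usual remedy is to build better-behaved sequences, prove a CLT for them, and transfer it back. We work directly with the conditional law of the original iterates.

### 1.1. Our contribution

- **A short proof.** For a suitable distance $D_n$ between the conditional law and the Gaussian, we prove
$$D_n\le e^{-\mu\eta_n}D_{n-1}+o(\eta_n)(1+D_{n-1})+C\sqrt{\eta_n}\,b_n,\qquad \sum_n b_n^2\le1.\tag{1.4}$$
This forces $D_n\to0$. Two observations make one inequality enough. First, $D_n$ controls the first moment, so the contraction absorbs the nonlinearity. Second, conditioning on an event $G$ costs only the last term, where $b_n$ is the $\mathcal L_2$ norm of the $n$-th increment of the martingale $\mathbb P(G\mid\mathcal F_n)$.

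- **Weaker hypotheses.** We use only differentiability of $\nabla F$ at $a$, with positive definite Hessian, and $\mathcal L_2$-continuity of the noise at $a$. The step-size exponent may be any $\alpha\in(0,1)$, and the momentum any $\beta\in[0,1)$.

- **The exact scope of the printed theorem.** BHW state their theorem with a limit supported on the local minima and with the normalization $\Sigma(a)^{-1/2}$. Their assumptions guarantee neither. Corollary 2 proves their statement under conditions that are both necessary and sufficient.

### 1.2. Some related work

The CLT for the last iterate goes back to Chung (1954), Sacks (1958) and Fabian (1968). Conditional statements of the form (1.3) were proved by Pelletier (1998) and Fort (2015), for more general recursions whose noise has more than two moments. Zhang (2016) obtains stable convergence for steps $1/n$ under a Lindeberg condition and differentiability at the root. For momentum, see Barakat et al. (2021) and Li et al. (2024). Our contribution is therefore mainly the proof.

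BHW pass through four auxiliary sequences and five lemmas. They also import a convergence theorem from Jin et al. (2022) and a trapping theorem from Mertikopoulos et al. (2020). Fort splits the error into a linear part and a remainder, approximates the conditioning event by adapted events, and applies a CLT for martingale arrays. The recent quantitative results of Haque et al. (2026) and Kong and Srikant (2026) also use a linear process and a remainder.

The most elementary earlier proof we know is Fabian's, of which Renlund (2011) gives a detailed one-dimensional account. It modifies the process by means of Egorov's theorem. It then solves separate recursions for the characteristic function of a linear process, for its second moment, and for the linearization error. Its hypotheses hold almost surely, so conditioning requires a further argument. Inequality (1.4) replaces the modified process, the three recursions and that further argument.

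Several of our ingredients are borrowed. The use of Egorov's theorem comes from the proof just described, and the treatment of the final recursion is a form of Chung's lemma. Replacing one increment by a Gaussian is the method of Lindeberg (1922) and Trotter (1959). Recursions for smooth probability metrics underlie the contraction method (Neininger and Rüschendorf, 2004).

The work closest in technique is Benaïm et al. (2017). They compare decreasing-step Markov chains with a limiting semigroup, such as the Ornstein–Uhlenbeck one, through smooth test functions. They take uniform moment bounds as a separate input, and their theorem is unconditional. Our conditioning step uses the weights of Doob's $h$-transform, in the spirit of the Hilbert-space approach to mixing of Rényi (1958). We have not seen the two observations behind (1.4) used to prove (1.3).

### 1.3. Organization of the paper

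Section 2 states the theorem for vanilla SGD, and Section 2.1 contains its entire proof. Section 3 derives the two momentum theorems, and Section 4 concludes. Appendix A gives the counterexamples and the necessity part of Corollary 2. The limit theorems do not depend on it.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal F_n=\sigma(\xi_1,\dots,\xi_n)$. For an event $G$ of positive probability, $\mathbb E_G=\mathbb E[\,\cdot\mid G]$, and $U_n\mid G\xrightarrow{w}\nu$ means weak convergence under $\mathbb P(\,\cdot\mid G)$. Gaussian laws may be degenerate. Constants $C$ and all $o(\cdot)$ bounds are deterministic, but may depend on $G$.

Throughout, $\eta_n=\eta n^{-\alpha}$ with $\eta>0$ and $\alpha\in(0,1)$. The limit theorems use only
$$\eta_n\to0,\qquad \sum_n\eta_n=\infty,\qquad \eta_{n-1}/\eta_n=1+o(\eta_n).\tag{1.5}$$

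## 2. Convergence of vanilla SGD

Fix $a\in\mathbb R^d$, and let $g(x,\xi)=\nabla F(x)-\nabla f(x,\xi)$ be the gradient noise.

**Assumption 2.1 (Nondegenerate minimum)** *There is a symmetric positive definite matrix $A$ such that $\nabla F(x)=A(x-a)+o(|x-a|)$ as $x\to a$.*

**Assumption 2.2 (Continuity of the noise)** *For $x$ near $a$, the vector $g(x,\xi)$ is centered and square integrable. Moreover, $g(x,\xi)\to g(a,\xi)$ in $\mathcal L_2$ as $x\to a$.*

Both hold at every local minimum in the setting of BHW. They take the Hessian $A=\nabla^2F(a)$ to exist, since their covariance is defined through it, and their local strong convexity makes it positive definite. Their noise is centered, square integrable at $a$, and locally Lipschitz in $\mathcal L_p$ for some $p>2$. This implies Assumption 2.2.

Put
$$S=\mathbb E[g(a,\xi)g(a,\xi)^\top],\qquad \Sigma(a)=\int_0^\infty e^{-sA}Se^{-sA}\,ds.$$
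Thus $\Sigma(a)$ is the solution of $A\Sigma+\Sigma A=S$, as in BHW.

**Theorem 1** *Under Assumptions 2.1 and 2.2, let $x_n$ follow (1.1) from any starting point. Then, for every event $B\subseteq\{x_n\to a\}$ of positive probability,*
$$\eta_n^{-1/2}(x_n-a)\mid B\xrightarrow{w}N(0,\Sigma(a)).$$

The choice $B=\{x_n\to a\}$ gives (1.3), whatever the iterates do outside this event. Allowing every $B$ gives stable convergence on this event in the sense of Rényi (1963). The next result recovers the formulation of BHW.

**Corollary 2** *Let $\alpha\in(1/2,1)$. Suppose that the set $J_0$ of local minima is finite and that Assumptions 2.1 and 2.2 hold at each of its points. The following are equivalent.*

1. *There is a random variable $X$ with values in $J_0$ such that, whenever $\mathbb P(X=a)>0$, some positive definite matrix $\Sigma_a$ satisfies*
$$\Sigma_a^{-1/2}\eta_n^{-1/2}(x_n-a)\mid\{X=a\}\xrightarrow{w}N(0,I_d).$$
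2. *The iterates converge almost surely to a point of $J_0$, and $\Sigma(a)$ is invertible whenever $\mathbb P(x_n\to a)>0$.*

Statement 1 is the conclusion printed in Theorem 1 of BHW. It follows from statement 2 and our Theorem 1 by taking $X=\lim x_n$ and $\Sigma_a=\Sigma(a)$. The converse is proved in Appendix A.

**Remark 3** *Either half of statement 2 can fail under the assumptions of BHW (Appendix A.1). The matrix $\Sigma(a)$ is invertible if $S$ is. Convergence to $J_0$ is a separate, global question, and needs hypotheses that exclude saddle points and escape to infinity. See Pemantle (1990) and Mertikopoulos et al. (2020).*

### 2.1. Proof of Theorem 1

Call an event $G$ *uniform* if $\mathbb P(G)>0$ and
$$\delta_n:=\sup_{\omega\in G}|x_n(\omega)-a|\to0.$$
By Egorov's theorem, $B$ contains uniform events $G$ with $\mathbb P(G^c\mid B)$ arbitrarily small. For any random variable with $|U|\le1$, we have $|\mathbb E_BU-\mathbb E_GU|\le2\,\mathbb P(G^c\mid B)$. It is therefore enough to prove the theorem for uniform events.

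On a uniform event, Assumption 2.1 gives
$$\ell_n:=A(x_{n-1}-a)-\nabla F(x_{n-1})=o(|x_{n-1}-a|)\quad\text{uniformly}.\tag{2.1}$$
So Theorem 1 is the case $z_n=x_n-a$, $H=A$, $K=I$, $R_n=\ell_n$ of the following proposition. General $H$ and $K$ will serve for momentum.

**Proposition 4** *Grant Assumption 2.2. Let $x_n\in\mathbb R^d$ and $z_n\in\mathbb R^q$ be adapted to $(\mathcal F_n)$, with*
$$z_n=(I-\eta_nH)z_{n-1}+\eta_nKg(x_{n-1},\xi_n)+\eta_nR_n.\tag{2.2}$$
*Here $H$ and $K$ are fixed matrices, and $\|e^{-sH}\|\le e^{-\mu s}$ for some $\mu>0$ and all $s\ge0$. Let $G$ be a uniform event such that $\mathbb E_G|z_n|<\infty$ for large $n$ and*
$$\mathbb E_G|R_n|=o\big(\sqrt{\eta_n}+\mathbb E_G|z_{n-1}|\big).\tag{2.3}$$
*Then $\eta_n^{-1/2}z_n\mid G\xrightarrow{w}N(0,\Sigma)$, where*
$$\Sigma=\int_0^\infty e^{-sH}\Lambda e^{-sH^\top}ds,\qquad\Lambda=KSK^\top.\tag{2.4}$$

**Proof** Let $\mathcal T$ be the set of $C^3$ functions $\phi:\mathbb R^q\to\mathbb R$ whose derivatives of orders 1, 2 and 3 have operator norm at most 1 everywhere. The function itself need not be bounded. With $u_n=\eta_n^{-1/2}z_n$ and $Z\sim N(0,\Sigma)$, define
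$$D_n=\sup_{\phi\in\mathcal T}\big|\mathbb E_G\phi(u_n)-\mathbb E\phi(Z)\big|.$$
This is at most $\mathbb E_G|u_n|+\mathbb E|Z|$, so it is finite for large $n$.

The class $\mathcal T$ contains positive multiples of $\cos(t^\top u)$ and $\sin(t^\top u)$ for each $t$. By Lévy's continuity theorem, it suffices to prove $D_n\to0$. The class also contains a positive multiple of $\sqrt{1+|u|^2}$, so
$$\mathbb E_G|u_n|\le C(1+D_n).\tag{2.5}$$

Put $Q_n=e^{-\eta_nH}$. By (1.5), $\sqrt{\eta_{n-1}/\eta_n}\,(I-\eta_nH)=Q_n+o(\eta_n)$. Dividing (2.2) by $\sqrt{\eta_n}$ and using (2.3) and (2.5), we get
$$u_n=Q_nu_{n-1}+\sqrt{\eta_n}\,Kg(x_{n-1},\xi_n)+\rho_n,\qquad \mathbb E_G|\rho_n|=o(\eta_n)(1+D_{n-1}).\tag{2.6}$$
From now on $n$ is large, and all estimates are uniform in $\phi\in\mathcal T$.

*Step 1: a Gaussian step contracts.* Let $W$ be a standard Gaussian vector independent of $Z$, and put
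$$W_n=\Lambda_n^{1/2}W,\qquad \Lambda_n=\frac1{\eta_n}\int_0^{\eta_n}e^{-sH}\Lambda e^{-sH^\top}ds\to\Lambda.$$
Splitting the integral (2.4) at $\eta_n$ gives $\Sigma=\eta_n\Lambda_n+Q_n\Sigma Q_n^\top$. Hence the function
$$\phi_n(u)=\mathbb E\phi(Q_nu+\sqrt{\eta_n}\,W_n)$$
satisfies $\mathbb E\phi_n(Z)=\mathbb E\phi(Z)$. For $k=1,2,3$, its $k$-th derivative has norm at most $\|Q_n\|^k\le e^{-\mu\eta_n}$. So $e^{\mu\eta_n}\phi_n\in\mathcal T$, and
$$\big|\mathbb E_G\phi_n(u_{n-1})-\mathbb E\phi(Z)\big|\le e^{-\mu\eta_n}D_{n-1}.\tag{2.7}$$

*Step 2: the true noise acts like Gaussian noise.* Suppose that centered vectors $\zeta_n$ converge in $\mathcal L_2$ to a vector with covariance $\Lambda$. Then, uniformly in $y$,
$$\mathbb E\phi(y+\sqrt{\eta_n}\,\zeta_n)=\phi(y)+\tfrac12\eta_n\operatorname{tr}\big(\nabla^2\phi(y)\Lambda\big)+o(\eta_n).\tag{2.8}$$
Indeed, $\operatorname{Cov}(\zeta_n)\to\Lambda$, and the Taylor remainder contributes at most $\eta_n\mathbb E[|\zeta_n|^2\min(1,\sqrt{\eta_n}|\zeta_n|)]$. This is $o(\eta_n)$ because the $|\zeta_n|^2$ are uniformly integrable.

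Expansion (2.8) applies to $W_n$, and to $Kg(a_n,\xi)$ for every deterministic sequence $a_n\to a$. Since that sequence is arbitrary, it holds for $Kg(x,\xi)$ uniformly over $|x-a|\le\delta_{n-1}$. Define the $\mathcal F_n$-measurable variable
$$Y_n=\mathbf 1\{|x_{n-1}-a|\le\delta_{n-1}\}\Big[\phi\big(Q_nu_{n-1}+\sqrt{\eta_n}\,Kg(x_{n-1},\xi_n)\big)-\phi_n(u_{n-1})\Big].$$
Under $\mathbb P$, the sample $\xi_n$ is independent of $\mathcal F_{n-1}$. Therefore
$$\big|\mathbb E[Y_n\mid\mathcal F_{n-1}]\big|\le o(\eta_n),\qquad \mathbb E Y_n^2\le C\eta_n.\tag{2.9}$$
The first bound is the difference of the two expansions at $y=Q_nu_{n-1}$. The second holds because $\phi$ is 1-Lipschitz, so the bracket is at most $\sqrt{\eta_n}\,(|Kg(x_{n-1},\xi_n)|+\mathbb E|W_n|)$ in absolute value.

*Step 3: the cost of conditioning.* Let $M_n=\mathbb P(G\mid\mathcal F_n)$ and $b_n=\|M_n-M_{n-1}\|_{\mathcal L_2}$. Martingale increments are orthogonal and $0\le M_n\le1$, so $\sum_nb_n^2\le1$. Now
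$$\mathbb E[\mathbf 1_GY_n]=\mathbb E[M_nY_n]=\mathbb E\big[M_{n-1}\mathbb E[Y_n\mid\mathcal F_{n-1}]\big]+\mathbb E[(M_n-M_{n-1})Y_n].$$
By (2.9) and the Cauchy–Schwarz inequality,
$$|\mathbb E_GY_n|\le o(\eta_n)+C\sqrt{\eta_n}\,b_n.\tag{2.10}$$

*Step 4: the recursion.* On $G$ the indicator in $Y_n$ equals 1, so $|\phi(u_n)-\phi_n(u_{n-1})-Y_n|\le|\rho_n|$. Combining (2.6), (2.7) and (2.10) gives
$$D_n\le e^{-\mu\eta_n}D_{n-1}+o(\eta_n)(1+D_{n-1})+C\sqrt{\eta_n}\,b_n,$$
which is (1.4).

Fix $\varepsilon>0$ and put $c=\mu/2$. Since $C\sqrt{\eta_n}\,b_n\le c\varepsilon\eta_n/2+C_\varepsilon b_n^2$, for all large $n$ we have
$$D_n-\varepsilon\le(1-c\eta_n)(D_{n-1}-\varepsilon)+C_\varepsilon b_n^2.$$
Iterating from a large index $m$ yields
$$D_n\le\varepsilon+D_m\prod_{k=m+1}^n(1-c\eta_k)+C_\varepsilon\sum_{k>m}b_k^2.$$
The product tends to zero because $\sum_k\eta_k=\infty$. Let $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$. This proves $D_n\to0$, and with it Proposition 4 and Theorem 1. ∎

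## 3. Analysis of SGD with momentum

Both momentum algorithms take the form (2.2) after a linear change of variables. We first consider constant momentum.

**Theorem 5** *Under Assumptions 2.1 and 2.2, let $x_n$ follow (1.2) with any $\beta\in[0,1)$ and any $(x_0,v_0)$. Then, for every event $B\subseteq\{x_n\to a\}$ of positive probability,*
$$\sqrt{1-\beta}\;\eta_n^{-1/2}(x_n-a)\mid B\xrightarrow{w}N(0,\Sigma(a)).$$

**Remark 6** *Theorem 4 of BHW requires $\beta<\mu^2/(2L^2+\mu^2)$, where $\mu\le L$ are their convexity and smoothness constants. This forces $\beta<1/3$. Theorem 5 includes the values up to $0.9$ used in their experiments.*

In the second algorithm the momentum coefficient tends to 1. For a fixed $r>0$,
$$v_n=(1-r\eta_n)v_{n-1}+r\eta_n\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-\eta_nv_n.\tag{3.1}$$
Let $\Gamma(a)$ be the upper left $d\times d$ block of the matrix (2.4) for
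$$H=\begin{pmatrix}0&I\\-rA&rI\end{pmatrix},\qquad K=\begin{pmatrix}0\\-rI\end{pmatrix}.\tag{3.2}$$

**Theorem 7** *Under Assumptions 2.1 and 2.2, let $x_n$ follow (3.1) from any $(x_0,v_0)$. Then, for every event $B\subseteq\{x_n\to a\}$ of positive probability,*
$$\eta_n^{-1/2}(x_n-a)\mid B\xrightarrow{w}N(0,\Gamma(a)).$$

The growth conditions in Assumption 3.1 of BHW are not needed. As before, the printed forms of their Theorems 4 and 7 follow when the iterates converge almost surely to a point of $J_0$ and the covariances are invertible.

### 3.1. Proofs of Theorems 5 and 7

As in Section 2.1, we may replace $B$ by a uniform event $G$, on which (2.1) holds. In both algorithms $v_n$ is a deterministic multiple of $x_{n-1}-x_n$. So $x_n$ and $v_n$ are bounded on $G$ for each large $n$, which gives the integrability required by Proposition 4. Also, for large $n$,
$$\mathbb E_G|\nabla f(x_{n-1},\xi_n)|\le\frac1{\mathbb P(G)}\sup_{|x-a|\le\delta_{n-1}}\mathbb E|\nabla f(x,\xi)|\le C.\tag{3.3}$$

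**Proof of Theorem 5** By (1.2) and (3.3), the numbers $w_n=\mathbb E_G|v_n|/\eta_n$ satisfy
$$w_n\le\beta(\eta_{n-1}/\eta_n)\,w_{n-1}+C.$$
The coefficient tends to $\beta<1$, so $\mathbb E_G|v_n|=O(\eta_n)$.

We use the standard substitution $z_n=x_n-a-\frac{\beta}{1-\beta}v_n$, which BHW also use. It gives
$$z_n=z_{n-1}-\frac{\eta_n}{1-\beta}\nabla f(x_{n-1},\xi_n).$$
This is (2.2) with
$$H=\frac A{1-\beta},\qquad K=\frac I{1-\beta},\qquad R_n=\frac{\ell_n}{1-\beta}-\frac{\beta Av_{n-1}}{(1-\beta)^2}.$$
On $G$ we have $|R_n|\le o(1)|z_{n-1}|+C|v_{n-1}|$, so (2.3) holds. The integral (2.4) equals $\Sigma(a)/(1-\beta)$. Proposition 4 now gives the claim for $z_n$. It transfers to $x_n-a$ because $\eta_n^{-1/2}\mathbb E_G|v_n|\to0$. ∎

**Proof of Theorem 7** The vector $z_n=(x_n-a,v_n)$ satisfies (2.2) with the matrices (3.2) and $R_n=(v_{n-1}-v_n,\,-r\ell_n)$. By (3.1) and (3.3),
$$\mathbb E_G|v_{n-1}-v_n|\le C\eta_n(1+\mathbb E_G|z_{n-1}|).$$
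Together with (2.1), this proves (2.3).

Diagonalizing $A$ splits $H$ into $2\times2$ blocks, one for each eigenvalue $\lambda$ of $A$. Each block has trace $r>0$ and determinant $r\lambda>0$. Hence all eigenvalues of $H$ have real part greater than some $\mu>0$. Following Lyapunov, choose an invertible matrix $V$ with
$$V^\top V=\int_0^\infty e^{2\mu s}e^{-sH^\top}e^{-sH}\,ds.$$
Shifting the variable of integration shows that $|Ve^{-tH}z|\le e^{-\mu t}|Vz|$ for $t\ge0$. So Proposition 4 applies to $Vz_n$, with matrices $VHV^{-1}$ and $VK$. Multiply by $V^{-1}$ and keep the first $d$ coordinates. ∎

## 4. Conclusion

The conditional CLT for SGD follows from one inequality for the distance to the Gaussian limit. A Gaussian step contracts this distance, and the errors due to nonlinearity, non-Gaussian noise and conditioning are too small to offset the contraction. The argument is entirely local, and it applies to both momentum methods after a change of variables.

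## Appendix A. The two conditions in Corollary 2

In this appendix $\alpha\in(1/2,1)$, so that $\sigma^2:=\sum_n\eta_n^2<\infty$.

### A.1. Counterexamples

Both examples are one-dimensional and satisfy Assumptions 2.1–2.4 of BHW. In each, $F$ is smooth with bounded second derivative, and its local minima are nondegenerate and finite in number. The noise is centered and Lipschitz in every $\mathcal L_p$.

*The iterates need not approach any critical point.* Take
$$F(x)=\frac{x^2}{1+x^4},\qquad f(x,\xi)=F(x)+\xi x,\qquad \xi\sim N(0,1).$$
The critical points are $0$ and $\pm1$, we have $J_0=\{0\}$, and $F'\le0$ on $[1,\infty)$. Start (1.1) at $x_0=2+2\sigma$. By Kolmogorov's inequality, $\sup_n|\sum_{k\le n}\eta_k\xi_k|\le2\sigma$ with probability at least $3/4$. On that event, induction gives
$$x_n\ge x_0-\sum_{k\le n}\eta_k\xi_k\ge2\qquad\text{for all }n.$$
Statement 1 of Corollary 2 would force $x_n\to0$ in probability, so it fails.

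*The limit may be degenerate, or a local maximum.* Take
$$F(x)=x^2+4(1+\cos x),\qquad f(x,\xi)=\xi F(x),\qquad \xi\sim\mathrm{Unif}[1/2,3/2].$$
This objective has a local maximum at $0$ and two local minima, and it also satisfies Assumption 3.1 of BHW. The stochastic gradient vanishes at all three critical points. Started at one of them, with $v_0=0$, each of (1.1), (1.2) and (3.1) stays there forever. Starting at $0$ gives a limit outside $J_0$. Starting at a minimum gives a limiting covariance equal to zero.

### A.2. Proof of necessity in Corollary 2

Assume statement 1. Since $\eta_n\to0$, it implies that $x_n\to X$ in probability.

Fix $a\in J_0$. By Assumptions 2.1 and 2.2, there is $\gamma>0$ such that, for $|x-a|<\gamma$,
$$\nabla F(x)^\top(x-a)\ge0\qquad\text{and}\qquad\mathbb E|\nabla f(x,\xi)|^2\le C.$$
Then $U_n=\min(|x_n-a|^2,\gamma^2)$ satisfies
$$\mathbb E[U_n\mid\mathcal F_{n-1}]\le U_{n-1}+C\eta_n^2.$$
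If $|x_{n-1}-a|<\gamma$, this follows by expanding the square in (1.1). Otherwise $U_n\le\gamma^2=U_{n-1}$.

Thus $U_n+C\sum_{k>n}\eta_k^2$ is a nonnegative supermartingale, and $U_n$ converges almost surely. On $\{X=a\}$, convergence in probability identifies the limit as $0$. Since $J_0$ is finite, $x_n\to X$ almost surely.

Finally, suppose that $\mathbb P(X=a)>0$. Given $\{X=a\}$, the sequence $\eta_n^{-1/2}(x_n-a)$ converges weakly to $N(0,\Sigma_a)$ by statement 1, and to $N(0,\Sigma(a))$ by Theorem 1. Hence $\Sigma(a)=\Sigma_a$, which is invertible. ∎
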